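# A Short Convergence Proof for Multi-Tier Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the convergence theorem of Das and Patterson for Tiered Decentralized Coordinate Descent (TDCD), which trains a model across $N$ silos of $K$ clients each. We derive their bound from one identity for coordinate projections and one descent step. The identity handles stale coordinates and disagreement among clients together, so neither needs an estimate of its own. The theorem as printed requires a correction: its step-size condition omits a factor $N$, and we show that the statement is false for every $N\ge5$. Our proof gives the corrected theorem for all $N$, with a wider range of step sizes and a smaller error term. For $N\le3$ it also covers the printed step-size condition, which the original argument justifies only for $N=1$.

**Keywords:** vertical federated learning, coordinate descent, local stochastic gradient descent, convergence analysis

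## 1. Introduction

Training data is often divided in two ways at once. Different organizations, or silos, hold different features, and within each silo different clients hold different samples. Das and Patterson [1] introduced TDCD for this setting. Each client takes $Q$ gradient steps between communications. During these steps it sees outdated coordinates from the other silos, and it also drifts away from the other clients in its own silo.

Earlier work treats these two errors separately. Lian et al. [2] analyze stale gradients, and Stich [3] and Wang and Joshi [4] analyze client drift. Liu et al. [5] study local steps on vertically partitioned data with one client per silo. The later analyses in [6, 7] concern algorithms that reuse one minibatch throughout a round, so they address a different statement. The closest work is therefore the proof of Theorem 4.1 in [1], which uses six lemmas and bounds the two errors one at a time.

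We observe that the sum of the two errors is easier to compute than its parts. Expanding one square expresses it exactly in terms of the clients' displacements since the last communication. The remaining ingredients are standard and also appear in [1]: the virtual average of the clients [3, 4], and the absorption of the gradient error into the negative term of the descent inequality [2]. We stack the clients into a single object, as in [4]. For one silo, our identity reduces to the usual variance identity.

Our contributions are: (1) a short, self-contained proof of the TDCD bound; (2) a step-size condition weaker than the one the original proof needs; and (3) a least-squares example showing that the printed condition is insufficient in general, and that ours has the right order in $N$ and $Q$.

## 2. System Model and Problem Formulation

### 2.1 System Architecture and Training Data

We use the model of [1]. There are $N$ silos, each with a hub and $K$ clients. The data matrix $X\in\mathbb R^{M\times D}$ is split by columns among the silos, and each silo's columns are split by rows among its clients. A model $\theta\in\mathbb R^D$ has corresponding blocks $\theta_{(1)},\dots,\theta_{(N)}$.

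### 2.2 Loss Function

With labels $b_i$ and regularizer $\omega$, the objective is

$$
\mathcal L(\theta)=\frac1M\sum_{i=1}^M f\Big(\sum_{j=1}^N X^{(i)}_{(j)}\theta_{(j)},\,b_i\Big)+\lambda\sum_{j=1}^N\omega(\theta_{(j)}).
$$

We write $\nabla_{(j)}\mathcal L$ for block $j$ of its gradient. The proof uses only the assumptions of Section 4, and not this particular form.

## 3. The TDCD Algorithm

Iterations are grouped into rounds of length $Q$. The round containing iteration $t$ begins at $t_0=Q\lfloor t/Q\rfloor$. Client $k$ of silo $j$ keeps a copy $\theta^t_{k,j}$ of block $j$. The virtual global model $\tilde\theta^t$ has blocks

$$
\tilde\theta^t_{(j)}=\frac1K\sum_{k=1}^K\theta^t_{k,j}.
$$

Starting from a fixed initial model, each round has two phases.

1. **Communication.** Each hub resets its clients' copies to their average $\tilde\theta^{t_0}_{(j)}$. This leaves $\tilde\theta^{t_0}$ unchanged. The hubs draw $Q$ independent minibatches $\zeta^{t_0},\dots,\zeta^{t_0+Q-1}$ and exchange the information needed to compute gradients on them.
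2. **Local steps.** For $t=t_0,\dots,t_0+Q-1$, each client sets
$$
\theta^{t+1}_{k,j}=\theta^t_{k,j}-\eta\,g_{k,j}(y^t_{k,j};\zeta^t).
$$

Here $\eta>0$ is the step size and $g_{k,j}$ is the client's estimate of $\nabla_{(j)}\mathcal L$. The client's view $y^t_{k,j}$ is the vector $\tilde\theta^{t_0}$ with block $j$ replaced by $\theta^t_{k,j}$.

## 4. Convergence Analysis

We work under the hypotheses used in [1].

**Assumption 1.** The map $\nabla\mathcal L$ is $L$-Lipschitz on $\mathbb R^D$, and each $\nabla_{(j)}\mathcal L$ is $L_j$-Lipschitz on $\mathbb R^D$.

**Assumption 2.** $\mathcal L(\theta)\ge\mathcal L_{\inf}$ for all $\theta$.

**Assumption 3.** Let $\mathbb E_t$ denote expectation given $\zeta^0,\dots,\zeta^{t-1}$. The errors $e^t_{k,j}=g_{k,j}(y^t_{k,j};\zeta^t)-\nabla_{(j)}\mathcal L(y^t_{k,j})$ satisfy

$$
\mathbb E_t\,e^t_{k,j}=0,\qquad \mathbb E_t\|e^t_{k,j}\|^2\le\sigma_j^2,\qquad \mathbb E_t\langle e^t_{k,j},e^t_{l,j}\rangle=0\quad(k\ne l).
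$$

The last condition is not listed among the assumptions of [1], but the proof of Lemma 1 there uses it. Section 5.2 shows that the first two conditions alone do not suffice.

Put $L_{\max}=\max_jL_j$, $\sigma_{\max}=\max_j\sigma_j$, and

$$
c=\max\{N-1,1\}\,\frac{Q(Q-1)}2\,\eta^2L_{\max}^2 .
$$

Our main result follows. Its proof is in Appendix A.

**Theorem 4.1.** *Suppose that Assumptions 1–3 hold and that*

$$
\eta L+c\le1. \tag{1}
$$

*Then for every integer $T\ge1$,*

$$
\mathbb E\Big[\frac1T\sum_{t=0}^{T-1}\|\nabla\mathcal L(\tilde\theta^t)\|^2\Big]
\le\frac{2(\mathcal L(\tilde\theta^0)-\mathcal L_{\inf})}{\eta T}+\frac{\eta LN\sigma_{\max}^2}{K}+cN\sigma_{\max}^2. \tag{2}
$$

*In particular, since $c\le\frac12N\eta^2L_{\max}^2Q^2$, the bound of [1] holds:*

$$
\mathbb E\Big[\frac1T\sum_{t=0}^{T-1}\|\nabla\mathcal L(\tilde\theta^t)\|^2\Big]
\le\frac{2(\mathcal L(\tilde\theta^0)-\mathcal L_{\inf})}{\eta T}+\frac{\eta LN\sigma_{\max}^2}{K}+L_{\max}^2\eta^2\sigma_{\max}^2Q^2N^2. \tag{3}
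$$

In [1], the bound (3) is asserted under the condition

$$
\eta L+\eta^2L_{\max}^2Q^2\le1. \tag{4}
$$

However, in the last chain of inequalities of that proof, the coefficient $\eta^2L_{\max}^2Q^2N$ loses its factor $N$ when the gradient terms are collected. The argument actually establishes (3) under

$$
\eta L+N\eta^2L_{\max}^2Q^2\le1. \tag{5}
$$

Condition (5) always implies (1), so Theorem 4.1 contains everything the original argument proves.

The printed condition (4) implies (1) whenever $(N-1)(Q-1)\le2Q$, and in particular for all $N\le3$. For $N\ge5$, no proof under (4) can exist, as we show next.

## 5. Examples

The proof of Theorem 4.1 does not depend on this section.

### 5.1 The Step-Size Condition

Take $K=1$, $\lambda=0$, and one coordinate per silo. Use the square loss on a single sample with all features equal to $1$ and label $0$. Then

$$
\mathcal L(\theta)=\tfrac12s^2,\qquad s=\theta_1+\dots+\theta_N,\qquad\|\nabla\mathcal L(\theta)\|^2=Ns^2 .
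$$

Assumptions 1–3 hold with $L=N$, $L_j=\sqrt N$, $\sigma_j=0$ and $\mathcal L_{\inf}=0$. Let $s^t$ be the coordinate sum of $\tilde\theta^t$, and start from $s^0=1$.

Each local step multiplies the coordinate sum of a client's view by $1-\eta$. After $q$ steps, every silo has therefore changed its coordinate by $-(1-(1-\eta)^q)s^{t_0}$. Hence

$$
s^{t_0+q}=\rho_q\,s^{t_0},\qquad \rho_q=1-N\big(1-(1-\eta)^q\big),\qquad 0\le q\le Q. \tag{6}
$$

Choose $N=16$, $Q=10$ and $\eta=1/50$. The left side of (4) is $0.32+0.64<1$. But $(1-\eta)^Q\le1/(1+\eta Q)=5/6$, so $\rho_Q\le-5/3$. The gradients grow exponentially, while the right side of (3) tends to zero.

The same family of examples gives the following, proved in Appendix B.

**Proposition 5.1.** *For every $N\ge5$, there are $Q$, $\eta$ and $T$ for which this example satisfies (4) and violates (3).*

The example also limits any improvement of (1). For $N\ge3$ and $\eta\le1$, the estimate above gives $\rho_Q<-1$ once $\eta Q>2/(N-2)$. As $Q\to\infty$, condition (1) allows $\eta Q$ up to $\sqrt{2/(N(N-1))}$. The ratio of these thresholds tends to $\sqrt2$ as $N\to\infty$.

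### 5.2 Correlated Clients

Let $N=Q=1$ and $\mathcal L(\theta)=\theta^2/2$. Suppose that in each iteration all clients share one error $\pm\sigma$ with a fresh, uniformly random sign. The first two conditions of Assumption 3 hold, and

$$
\mathbb E(\tilde\theta^{t+1})^2=(1-\eta)^2\,\mathbb E(\tilde\theta^t)^2+\eta^2\sigma^2 .
$$

For $\eta=1/10$ and $K=4$, the left side of (3) tends to $\sigma^2/19$, while the right side tends to the smaller value $0.035\,\sigma^2$. So the third condition cannot simply be dropped.

## 6. Conclusion

One projection identity and one descent step give the convergence bound for TDCD. The argument covers the corrected step-size condition for every $N$, and the printed condition for $N\le3$. The printed condition fails for every $N\ge5$. We have not determined whether it suffices for all $Q$ when $N=4$.

## Appendix A. Proof of the Theorem

### A.1 Notation

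For each $k$, stack the $k$th clients of all silos into vectors of $\mathbb R^D$:

$$
g_k^t=\big(g_{k,j}(y^t_{k,j};\zeta^t)\big)_{j=1}^N,\qquad
h_k^t=\big(\nabla_{(j)}\mathcal L(y^t_{k,j})\big)_{j=1}^N,\qquad
d_k^t=-\eta\sum_{\tau=t_0}^{t-1}g_k^\tau .
$$

A bar denotes the average over $k$, and $P_j$ is the orthogonal projection of $\mathbb R^D$ onto block $j$. The algorithm then reads

$$
\tilde\theta^t=\tilde\theta^{t_0}+\bar d^t,\qquad y^t_{k,j}=\tilde\theta^{t_0}+P_jd_k^t,\qquad\tilde\theta^{t+1}=\tilde\theta^t-\eta\bar g^t. \tag{7}
$$

For a random tuple $a=(a_1,\dots,a_K)$, write $|a|^2=\mathbb E\,\frac1K\sum_k\|a_k\|^2$. Let $u^t=\nabla\mathcal L(\tilde\theta^t)$, regarded as a tuple with $K$ equal entries. All second moments below are finite, by induction on $t$ using Assumptions 1 and 3.

### A.2 Proof of Theorem 4.1

By Assumption 3, $\mathbb E_t\,g_k^t=h_k^t$. Splitting second moments into squared mean and variance, and using $\|\bar h^t\|^2\le\frac1K\sum_k\|h^t_k\|^2$, we get

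$$
|g^t|^2\le|h^t|^2+N\sigma_{\max}^2,\qquad \mathbb E\|\bar g^t\|^2\le|h^t|^2+\frac{N\sigma_{\max}^2}K. \tag{8}
$$

**The identity.** By (7), $\tilde\theta^t-y^t_{k,j}=\bar d^t-P_jd^t_k$. The vectors $P_1d_k^t,\dots,P_Nd_k^t$ are orthogonal and sum to $d_k^t$. Expanding the square therefore gives

$$
\frac1K\sum_{k,j}\|\tilde\theta^t-y^t_{k,j}\|^2=(N-2)\|\bar d^t\|^2+\frac1K\sum_k\|d_k^t\|^2. \tag{9}
$$

By Jensen's inequality, this is at most $\frac\nu K\sum_k\|d_k^t\|^2$, where $\nu=\max\{N-1,1\}$. Assumption 1, applied to each block, and Cauchy–Schwarz now yield

$$
|u^t-h^t|^2\le\nu L_{\max}^2|d^t|^2\le\nu L_{\max}^2\eta^2\,(t-t_0)\sum_{\tau=t_0}^{t-1}|g^\tau|^2 .
$$

In any round, complete or not, the weights $t-t_0$ sum to at most $Q(Q-1)/2$. Hence, by (8),

$$
\sum_{t<T}|u^t-h^t|^2\le c\sum_{t<T}|g^t|^2\le c\sum_{t<T}|h^t|^2+TcN\sigma_{\max}^2. \tag{10}
$$

**The descent step.** Since $\nabla\mathcal L$ is $L$-Lipschitz, $\mathcal L(x+v)\le\mathcal L(x)+\langle\nabla\mathcal L(x),v\rangle+\frac L2\|v\|^2$. Take $x=\tilde\theta^t$ and $v=-\eta\bar g^t$. Then

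$$
\begin{aligned}
\frac2\eta\,\mathbb E\big[\mathcal L(\tilde\theta^{t+1})-\mathcal L(\tilde\theta^t)\big]
&\le-2\,\mathbb E\langle u^t,\bar h^t\rangle+\eta L\,\mathbb E\|\bar g^t\|^2\\
&\le|u^t-h^t|^2-|u^t|^2-(1-\eta L)|h^t|^2+\frac{\eta LN\sigma_{\max}^2}K,
\end{aligned}
$$

where the second line uses (8) and the expansion of $|u^t-h^t|^2$. Sum over $t<T$, and apply (10) and Assumption 2:

$$
\sum_{t<T}|u^t|^2+(1-\eta L-c)\sum_{t<T}|h^t|^2\le\frac{2(\mathcal L(\tilde\theta^0)-\mathcal L_{\inf})}\eta+T\Big(\frac{\eta L}K+c\Big)N\sigma_{\max}^2 .
$$

By (1), the second term on the left is nonnegative. Dropping it and dividing by $T$ gives (2). $\square$

## Appendix B. Proof of Proposition 5.1

Fix $N\ge5$. For each $Q$, choose $\eta>0$ so that (4) is an equality, that is, $N\eta+N\eta^2Q^2=1$. As $Q\to\infty$, we have $\eta\to0$ and $\eta Q\to a:=N^{-1/2}$. Define

$$
\phi(r)=1-N(1-e^{-r}),\qquad m=1-\phi(a).
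$$

Since $1-e^{-a}\ge a-a^2/2$, we have $m\ge\sqrt N-\frac12\ge\sqrt5-\frac12>\sqrt3$.

Let $S=\eta N\sum_{q<Q}\rho_q^2$. As $Q\to\infty$, $\rho_q-\phi(\eta q)\to0$ uniformly for $0\le q\le Q$. Thus $\rho_Q\to1-m$. Because $-N\le\phi'<0$ on $[0,a]$, we also have

$$
S\to N\int_0^a\phi(r)^2\,dr\ \ge\ \int_{1-m}^1z^2\,dz=m-m^2+\frac{m^3}3\ >\ 2m-m^2=\lim_{Q\to\infty}(1-\rho_Q^2).
$$

Fix $Q$ large enough that $S>1-\rho_Q^2$. By (6),

$$
\eta\sum_{t=0}^\infty\|\nabla\mathcal L(\tilde\theta^t)\|^2=S\sum_{n=0}^\infty\rho_Q^{2n}>1,
$$

where the sum may be infinite. But (3) asserts that every partial sum on the left is at most $2\mathcal L(\tilde\theta^0)=1$. So (3) fails for all sufficiently large $T$. $\square$
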